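# The Discrete Basis Problem Has No Additive Approximation Scheme Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Discrete Basis Problem, in which the rows of an $n\times d$ Boolean matrix are to be approximated by disjunctions of $k$ basis vectors, with $k$ part of the input. Miettinen showed that the error cannot be approximated within any finite ratio unless P = NP. That theorem does not exclude an algorithm that reconstructs all but an arbitrarily small fraction of the entries.

We exclude such algorithms, assuming NP ≠ RP. There is a constant $c$ such that, for every fixed integer $L\ge1$, no polynomial-time algorithm achieves error at most $2^{-cL}nd$ with $Lk$ basis vectors. This holds even if the input has an exact basis of size $k$ in which every row uses at most two vectors. Assuming only P ≠ NP, we prove the same statement with $nd$ replaced by the number of 1s in the input.

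We also give an algorithm for inputs that have an exact basis of size $k$ in which every row uses at most a fixed number $t\ge2$ of vectors. For these inputs, and assuming NP ≠ RP, the basis size needed to reach error $\varepsilon nd$ in polynomial time is $\Theta(k\log(1/\varepsilon))$.

**Keywords:** discrete basis, Boolean matrix factorization, bicliques, database tiling, hardness of approximation.

## 1 Introduction

A discrete basis summarizes Boolean data by a few patterns whose unions are close to the data vectors. Miettinen [Mie05] formulated the Discrete Basis Problem (DBP) and proved that its decision version is NP-complete. He also proved that the DBP cannot be approximated within any finite ratio unless P = NP [Mie05, Theorems 2.11 and 2.14].

The reason for the latter result is that error 0 is hard to tell from error 1. A user of a basis seldom cares about one wrong entry, and will often accept a somewhat larger basis. Later work has shown that the problem stays hard when the basis is enlarged or when polynomially many errors are allowed. However, in all hardness results for the DBP that we know of, the proved gap is a vanishing fraction of the entries. For fixed $k$ the problem even has approximation schemes. It is therefore natural to ask whether, for unrestricted $k$, one can efficiently come within $\varepsilon nd$ of the optimum for every fixed $\varepsilon>0$.

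We show that one cannot, unless NP = RP. Our main result, Theorem 2.8, gives for every fixed integer $L\ge1$ a randomized reduction showing that it is hard to separate the following cases:

- there are $k$ basis vectors such that every row is exactly a union of at most two of them;
- every basis of $Lk$ vectors gets more than $2^{-cL}nd$ entries wrong.

Here $c$ is an absolute constant, which we have not tried to optimize. The order $nd$ of the gap is the largest possible, since the matrix has only $nd$ entries. The number two cannot be lowered, since the distinct rows form an exact basis when each row uses one vector. Finally, the exponential dependence on $L$ is necessary for these instances, unless NP = RP: we give a polynomial-time algorithm whose error on them is at most $(\mathrm e^{-L}+\eta)nd$, for any fixed $\eta>0$.

The paper proceeds as follows. Section 1.1 fixes the notation. Section 2 defines the problems and proves the hardness results. Section 3 compares them with earlier work and names the ideas that we borrow. Section 4 gives the algorithm, and Section 5 lists some open questions.

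### 1.1 Notation

We write $[q]=\{1,\dots,q\}$. Matrices are Boolean and are set in boldface. We identify the $i$th row of a matrix $\mathbf M$ with the set $M_i$ of columns in which that row has a 1. The number of 1s in $\mathbf M$ is $\|\mathbf M\|_1$. Thus $\|\mathbf M-\mathbf M'\|_1=\sum_i|M_i\triangle M'_i|$, where $\triangle$ is the symmetric difference.

The *Boolean product* $\mathbf S\otimes\mathbf B$ is the matrix whose $i$th row is $\bigcup_{l\in S_i}B_l$. This product is associative. The *Boolean rank* of $\mathbf C$ is the least number of rows of $\mathbf B$ in a factorization $\mathbf C=\mathbf S\otimes\mathbf B$.

A basis $\mathbf B$ *represents* a set $Y$ if $Y$ is a union of rows of $\mathbf B$. This can be tested in polynomial time by comparing $Y$ with the union of all rows contained in it [Mie05, Lemma 2.12].

## 2 The Discrete Basis Problem

Section 2.1 defines the problem and its gap version. Section 2.2 proves a hardness result for sparse matrices by a deterministic reduction. Section 2.3 turns these sparse matrices into dense ones and proves the main theorem. Section 2.4 explains why the last step is randomized.

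### 2.1 Problem definition

**Problem 1 (Discrete Basis Problem [Mie05]).** The input is a matrix $\mathbf C\in\{0,1\}^{n\times d}$ and a positive integer $k<\min\{n,d\}$. The task is to choose a basis $\mathbf B\in\{0,1\}^{k\times d}$ with the smallest *loss*
$$\ell_\otimes(\mathbf C,\mathbf B)=\min_{\mathbf S}\|\mathbf C-\mathbf S\otimes\mathbf B\|_1 .$$

We denote by $\mathrm{opt}_K(\mathbf C)$ the smallest loss of a basis with at most $K$ vectors. An algorithm for Problem 1 has to output only $\mathbf B$, and the loss of a given basis may itself be hard to compute. Our lower bounds apply to such algorithms too.

**Definition 2.1 (sparse exact basis).** A basis is a *$t$-sparse exact basis* of $\mathbf C$ if every row of $\mathbf C$ is a union of at most $t$ of its vectors.

**Problem 2 (Gap DBP with parameters $L$ and $\varepsilon$).** Given $\mathbf C\in\{0,1\}^{n\times d}$ and $k$, distinguish between

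- *positive* instances, where $\mathbf C$ has a 2-sparse exact basis of size $k$, and
- *negative* instances, where $\mathrm{opt}_{Lk}(\mathbf C)>\varepsilon nd$.

### 2.2 Complexity of the problem on sparse matrices

Our reductions start from the following problem.

**Problem 3 (Label Cover).** The input is a bipartite graph $(U,V,E)$, a label set $[q]$, and a map $\pi_e\colon[q]\to[q]$ for each edge $e$. A labeling $\lambda\colon U\cup V\to[q]$ satisfies the edge $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the PCP theorem [ALM+98] and the parallel repetition theorem [Raz98], in the regular form given by Feige [Fei98].

**Theorem 2.2.** *There is a constant $\theta<1$ such that for every integer $\nu\ge1$ there is a polynomial-time reduction from SAT to Label Cover with the following properties. The vertices of $U$ have degree $3^\nu$, those of $V$ have degree $5^\nu$, and $q=7^\nu$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\theta^\nu$.*

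Replace each vertex of $U$ by $3^\nu$ copies and each vertex of $V$ by $5^\nu$ copies. Replace each edge by all edges between the corresponding copies, with the same map. The value does not change, as one sees by giving each original vertex the label of a random copy. We may therefore assume that the graph is $15^\nu$-regular, and hence that $|U|=|V|$.

The first lemma concerns covering the vertices of a bounded-degree graph by cliques.

**Lemma 2.3.** *For every integer $\Lambda\ge1$ there are an integer $\Delta=2^{O(\Lambda)}$ and a polynomial-time reduction with the following properties. It maps a formula $\varphi$ to a graph $G$ with $m$ vertices and maximum degree at most $\Delta$, and to an integer $\tau$ with $m/\Delta\le\tau\le m/\Lambda$.*

1. *If $\varphi$ is satisfiable, then $\tau$ cliques cover all vertices of $G$.*
2. *If $\varphi$ is unsatisfiable, then any family of at most $\Lambda\tau$ cliques leaves at least $m/\Delta$ vertices uncovered.*

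*Proof.* Apply Theorem 2.2 with the least $\nu$ such that $\theta^\nu\le1/(64\Lambda^2)$. We obtain an $r$-regular instance in which $r$ and $q$ are at most $(2\Lambda)^{O(1)}$. Put
$$R=2^{8\Lambda+8}\Lambda q^2,\qquad g=2q^2R,\qquad s=gR^4,\qquad \Delta=2qrs .$$
Then $\Delta=2^{O(\Lambda)}$.

*A sample.* Let $\Omega=[R]^q\times[R]^q\times\{0,1\}^q$, with points $(x,y,z)$ and the uniform distribution. The *basic events* are
$$\{x_a=i,\ z_b=1\}\quad\text{and}\quad\{y_b=i,\ z_b=0\}\qquad(a,b\in[q],\ i\in[R]).$$
There are at most $g$ of them. A *test* is either a union of basic events or an event that prescribes the values of two distinct coordinates of $(x,y)$. There are at most $2^g+4q^2R^2\le2^{g+1}$ tests.

Draw $s$ independent points of $\Omega$. By Hoeffding's inequality, the frequency of a fixed test differs from its probability by more than $R^{-2}$ with probability at most $2\mathrm e^{-2g}$. Since $2^{g+2}\mathrm e^{-2g}<1$, there is a sequence $\omega^1,\dots,\omega^s$ on which every test has frequency within $R^{-2}$ of its probability. We fix one, and write $\omega^\sigma=(x^\sigma,y^\sigma,z^\sigma)$. The sequence depends only on $\Lambda$, so the reduction remains deterministic.

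*The graph.* The vertex set of $G$ is $E\times[s]$, so $m=r|U|s$. For $u\in U$, $v\in V$, $a,b\in[q]$ and $i\in[R]$, define the *blocks*
$$\begin{aligned}
T(u,a,i)&=\{(e,\sigma): u\in e,\ x^\sigma_a=i,\ z^\sigma_{\pi_e(a)}=1\},\\
T(v,b,i)&=\{(e,\sigma): v\in e,\ y^\sigma_b=i,\ z^\sigma_b=0\}.
\end{aligned}$$
Two distinct vertices of $G$ are adjacent if some block contains both. Each vertex lies in at most $2q$ blocks, and each block has at most $rs$ elements. Hence the degrees are at most $\Delta$. Let $\tau=2|U|R$. Then $m/\tau=rs/(2R)$ lies between $\Lambda$ and $\Delta$.

*Part 1.* Let $\lambda$ satisfy all edges, and take the $\tau$ blocks $T(w,\lambda(w),i)$ with $w\in U\cup V$ and $i\in[R]$. Consider a vertex $(e,\sigma)$ with $e=(u,v)$. If $z^\sigma_{\lambda(v)}=1$, it lies in one of the chosen blocks of $u$. Otherwise it lies in one of the chosen blocks of $v$.

*Cliques that do not lie in a block.* We first show that two blocks with different index triples share at most $\kappa=2rs/R^2$ elements. If the triples differ only in $i$, the blocks are disjoint. Otherwise a common element $(e,\sigma)$ has one of at most $r$ edges $e$. For each such edge, membership in both blocks prescribes two distinct coordinates of $(x^\sigma,y^\sigma)$. This is a test of probability $R^{-2}$, so it holds for at most $2s/R^2$ indices $\sigma$.

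Now let $Q$ be a clique that is contained in no block. We claim that
$$|Q|\le4q^2\kappa. \tag{2.4}$$
This is clear if $|Q|\le1$. Otherwise fix $\xi\in Q$. The at most $2q$ blocks containing $\xi$ cover $Q$. For each such block $T$, choose $\xi'\in Q\setminus T$. The at most $2q$ blocks containing $\xi'$ all differ from $T$, and they cover $Q\cap T$. Thus $|Q\cap T|\le2q\kappa$, and (2.4) follows.

*Part 2.* Let $\varphi$ be unsatisfiable, and consider at most $\Lambda\tau$ cliques. For each clique that lies in a block, *choose* one such block. By (2.4), the remaining cliques together cover at most
$$\Lambda\tau\cdot4q^2\kappa=\frac{16\Lambda q^2}{R}\,m=2^{-8\Lambda-4}m$$
vertices.

Let $\mu(w,a)$ be the fraction of indices $i\in[R]$ for which $T(w,a,i)$ is chosen, and let $\mu(w)=\sum_a\mu(w,a)$. Then $\sum_w\mu(w)\le\Lambda\tau/R=2\Lambda|U|$. By regularity, the average of $\mu(u)+\mu(v)$ over the edges $(u,v)$ is at most $2\Lambda$. Call an edge *cheap* if $\mu(u)+\mu(v)\le4\Lambda$. At least half of the edges are cheap.

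Let $H(w)=\{a:\mu(w,a)>1/2\}$, and call $e=(u,v)$ *consistent* if $\pi_e(H(u))\cap H(v)\ne\emptyset$. On a cheap edge we have $|H(u)|+|H(v)|\le8\Lambda$, and so $|H(u)||H(v)|\le16\Lambda^2$. Give each $w$ an independent uniformly random label from $H(w)$, or any label if $H(w)$ is empty. Each cheap consistent edge is then satisfied with probability at least $1/(16\Lambda^2)$. The value of the instance is at most $1/(64\Lambda^2)$, so at most a quarter of all edges are both cheap and consistent. Hence at least a quarter are cheap and inconsistent.

Fix a cheap inconsistent edge $e=(u,v)$. The vertex $(e,\sigma)$ lies in a chosen block exactly when $\omega^\sigma$ lies in a certain union of basic events. A point $(x,y,z)$ avoids this union if the following conditions hold:

- $z_{\pi_e(a)}=0$ for all $a\in H(u)$, and $z_b=1$ for all $b\in H(v)$;
- the block $T(u,a,x_a)$ is not chosen for any $a\notin H(u)$;
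- the block $T(v,b,y_b)$ is not chosen for any $b\notin H(v)$.

The requirements on $z$ do not conflict, because $e$ is inconsistent. By independence of the coordinates, the conditions hold with probability at least
$$\prod_{w\in\{u,v\}}\Bigl(2^{-|H(w)|}\prod_{a\notin H(w)}\bigl(1-\mu(w,a)\bigr)\Bigr)\ \ge\ 4^{-\mu(u)-\mu(v)}\ \ge\ 2^{-8\Lambda}.$$
Here we used $1/2\ge4^{-\mu}$ for $\mu\ge1/2$, and $1-\mu\ge4^{-\mu}$ for $0\le\mu\le1/2$.

By the choice of the sample, at least $(2^{-8\Lambda}-R^{-2})s\ge2^{-8\Lambda-1}s$ of the vertices $(e,\sigma)$ lie in no chosen block. Summing over the cheap inconsistent edges gives at least $2^{-8\Lambda-3}m$ such vertices. After subtracting those covered by the remaining cliques, at least $2^{-8\Lambda-4}m\ge m/\Delta$ vertices are uncovered. ■

We next encode the vertices of $G$ as diagonal entries of a matrix. The off-diagonal 1s must be cheap to cover, and for this reason many copies of $G$ will share them. Lines in a finite affine plane prevent a basis vector from serving the diagonals of two different copies.

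**Lemma 2.5.** *For every integer $L\ge1$ there are an integer $D$, with $2\le D\le2^{O(L)}$, and a polynomial-time reduction with the following properties. It maps a formula $\varphi$ to a matrix $\mathbf A\in\{0,1\}^{N\times N}$ with at most $D$ 1s in each row and column, and to a positive integer $k$ with $Lk\le N/2$.*

1. *If $\varphi$ is satisfiable, then $\mathbf A$ has a 2-sparse exact basis of size $k$.*
2. *If $\varphi$ is unsatisfiable, then every basis with at most $Lk$ vectors fails to represent at least $N/D$ rows of $\mathbf A$.*

*Proof.* Take $G$, $m$, $\tau$ and $\Delta$ from Lemma 2.3 with $\Lambda=4L$. Let $h$ be a prime with $\Delta<h\le2\Delta$. Compute greedily a proper coloring $\chi\colon V(G)\to\mathbb F_h$. For $v\in V(G)$, $\alpha=(\alpha_1,\alpha_2)\in\mathbb F_h^2$ and $f\in\mathbb F_h$, put
$$\psi_v(\alpha)=\alpha_1+\chi(v)\alpha_2,\qquad P(v,f)=\{(w,\beta): w\text{ is adjacent to }v,\ \psi_v(\beta)=f\}.$$
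The rows and columns of $\mathbf A$ are indexed by $V(G)\times\mathbb F_h^2$, so $N=mh^2$. The rows are
$$A_{(v,\alpha)}=\{(v,\alpha)\}\cup P\bigl(v,\psi_v(\alpha)\bigr).$$
Each $\psi_v$ takes every value exactly $h$ times. Hence each row and column has at most $D=1+\Delta h$ 1s. Let $k=2h^2\tau$. Since $4L\tau\le m$, we have $Lk\le N/2$.

*Part 1.* Take the sets $Q\times\{\alpha\}$, where $Q$ ranges over the $\tau$ cliques of a cover and $\alpha$ ranges over $\mathbb F_h^2$. Add all sets $P(v,f)$. Because $m\le\Delta\tau\le h\tau$, this gives at most $h^2\tau+hm\le k$ sets, and we pad the basis with empty sets. If $v\in Q$, then
$$A_{(v,\alpha)}=(Q\times\{\alpha\})\cup P\bigl(v,\psi_v(\alpha)\bigr).$$

*Part 2.* Consider a basis with at most $Lk=2Lh^2\tau$ vectors. Each row $A_\rho$ contains its own index $\rho$. So we can assign to each represented row $\rho$ a basis vector $J$ with $\rho\in J\subseteq A_\rho$.

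Suppose that two different rows $(v,\alpha)$ and $(w,\beta)$ are assigned the same vector. Then each index belongs to the row of the other. This means that $v$ and $w$ are adjacent, that $\psi_v(\alpha)=\psi_v(\beta)$, and that $\psi_w(\alpha)=\psi_w(\beta)$. Since $\chi(v)\ne\chi(w)$, these two equations give $\alpha=\beta$. The rows assigned to one basis vector therefore form a set $Q\times\{\alpha\}$, where $Q$ is a clique.

Fewer than half of the $h^2$ points $\alpha$ receive more than $4L\tau$ cliques in this way. For each of the other points, Lemma 2.3 gives at least $m/\Delta$ vertices $v$ such that the row $(v,\alpha)$ is not represented. In total, at least $N/(2\Delta)\ge N/D$ rows are not represented. ■

We can now prove the deterministic result. It measures the loss relative to the number of 1s, which is the *error ratio* used in the experiments of [Mie05].

**Theorem 2.6.** *There is a constant $c$ such that the following holds for every integer $L\ge1$. It is NP-hard to distinguish matrices $\mathbf C$ that have a 2-sparse exact basis of size $k$ from matrices with $\mathrm{opt}_{Lk}(\mathbf C)>2^{-cL}\|\mathbf C\|_1$. Moreover, unless P = NP, no deterministic polynomial-time algorithm finds, for every matrix of the first kind, a basis with at most $Lk$ vectors and loss at most $2^{-cL}\|\mathbf C\|_1$.*

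*Proof.* Take $\mathbf A$ and $k$ from Lemma 2.5, and choose $c$ so that $2^{cL}>D^2$ for all $L$. Since $\|\mathbf A\|_1\le DN$, we have $2^{-cL}\|\mathbf A\|_1<N/D$. Every row that is not represented contributes at least 1 to the loss. This proves the first claim.

For the second claim, run the algorithm on $(\mathbf A,k)$ within its polynomial time bound. Accept if it returns a basis with at most $Lk$ vectors that fails to represent fewer than $N/D$ rows. This procedure decides SAT. ■

An algorithm with a finite approximation ratio has loss 0 on matrices of the first kind. Thus Theorem 2.6 contains Theorem 2.14 of [Mie05].

### 2.3 Complexity of the problem on dense matrices

The matrix $\mathbf A$ has only $O(N)$ 1s, so the empty basis already gets almost all of its entries right. To make the errors count, we replace each column $j$ of $\mathbf A$ by a random set $X_j$ of constant density in a new universe $[d]$. That is, we pass to $\mathbf A\otimes\mathbf X$. An exact basis of $\mathbf A$ remains exact after this substitution.

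The difficulty is in the other direction. The sets $X_j$ overlap, and a basis may try to assemble them from many small pieces shared among unrelated rows. The next lemma shows that, with high probability, no family of $N$ small pieces can do this for many indices $j$.

Fix an integer $D\ge2$. Let $p$ be the largest power of $1/2$ that is at most $10^{-5}D^{-7}$, and put
$$d=100N/p^2,\qquad\delta=5D^2p^2 .$$
Given $\mathbf X\in\{0,1\}^{N\times d}$, we say that a family $\mathcal F$ of subsets of $[d]$ *captures* $j\in[N]$ if some union $Y$ of members of $\mathcal F$ satisfies
$$|Y|\le3Dpd\qquad\text{and}\qquad|Y\cap X_j|\ge pd/4 .$$

**Lemma 2.7.** *Let the entries of $\mathbf X\in\{0,1\}^{N\times d}$ be independent, each equal to 1 with probability $p$. With probability at least $4/5$, the following hold:*

*(a) $pd/2\le|X_j|\le2pd$ for all $j$, and $|X_j\cap X_{j'}|\le2p^2d$ for all $j\neq j'$;*

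*(b) every family of at most $N$ sets, each of size at most $\delta d$, captures fewer than $N/(2D^2)$ indices.*

*Whenever (a) and (b) hold, so does the following statement.*

*(c) Let $\mathbf A\in\{0,1\}^{N\times N}$ have at most $D$ 1s in each row and column, and let $\mathbf C=\mathbf A\otimes\mathbf X$. Let $\mathbf B$ be a basis with at most $N$ vectors such that $\ell_\otimes(\mathbf C,\mathbf B)\le p^2Nd/(2D)$. Then the basis $\mathbf J$ with rows*
$$J_l=\{j\in[N]:|B_l\cap X_j|\ge4Dp^2d\}$$
*fails to represent fewer than $N/D$ rows of $\mathbf A$.*

*Proof.* **(a)** There are at most $3N^2$ inequalities. By the Chernoff bounds, each fails with probability at most $\mathrm e^{-p^2d/8}\le\mathrm e^{-12N}$. So (a) fails with probability less than $1/10$.

**(b)** Fix an index $j$ and a set $Y$ with $|Y|\le3Dpd$. With $b=\lceil pd/4\rceil$,
$$\Pr\bigl[|Y\cap X_j|\ge b\bigr]\le\binom{|Y|}{b}p^b\le\Bigl(\frac{\mathrm e|Y|p}{b}\Bigr)^b\le(12\mathrm eDp)^b\le\mathrm e^{-pd/4}.$$
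A fixed family of at most $N$ sets has at most $2^N$ unions. It therefore captures $j$ with probability at most $2^N\mathrm e^{-pd/4}$, and these events are independent for different $j$.

Let $b'=\lceil N/(2D^2)\rceil$, and note that $pd/8\ge N\ln4$. The probability that the family captures at least $b'$ indices is at most
$$2^N\bigl(2^N\mathrm e^{-pd/4}\bigr)^{b'}\le\mathrm e^{-pdb'/8}\le\exp\Bigl(-\frac{pNd}{16D^2}\Bigr).$$

The number of subsets of $[d]$ of size at most $\delta d$ is at most $(\mathrm e/\delta)^{\delta d}$. Also $\ln(\mathrm e/\delta)\le2\delta^{-1/4}$. Padding each family with empty sets, we see that the number of families is at most
$$\exp\bigl(2\delta^{3/4}Nd\bigr)\le\exp\bigl(7(Dp)^{3/2}Nd\bigr)\le\exp\Bigl(\frac{pNd}{32D^2}\Bigr).$$
The last step holds because $p\le224^{-2}D^{-7}$. By the union bound, (b) fails with probability at most $\exp(-pNd/(32D^2))<1/10$.

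**(c)** Let $\mathbf S$ attain the loss of $\mathbf B$, and put $\mathbf M=\mathbf S\otimes\mathbf B$. Call a row $i$ *good* if $|M_i\triangle C_i|\le p^2d$. Fewer than $N/(2D)$ rows are not good. Recall that $C_i=\bigcup_{j\in A_i}X_j$.

Let $i$ be good and let $l\in S_i$. Then $|B_l\setminus C_i|\le p^2d$. For $j\notin A_i$, property (a) gives
$$|B_l\cap X_j|\le p^2d+\sum_{j'\in A_i}|X_{j'}\cap X_j|\le(2D+1)p^2d<4Dp^2d .$$
Hence $J_l\subseteq A_i$.

Define the *remainder* $F_l=B_l\setminus\bigcup_{j\in J_l}X_j$. An element of $F_l$ lies either outside $C_i$ or in $B_l\cap X_j$ for some $j\in A_i\setminus J_l$. Therefore
$$|F_l|\le p^2d+D\cdot4Dp^2d\le\delta d .$$
Let $\mathcal F$ be the family of the remainders of all basis vectors used by at least one good row. Property (b) applies to $\mathcal F$.

Now let $i$ be a good row such that $\mathbf J$ does not represent $A_i$. Since $J_l\subseteq A_i$ for every $l\in S_i$, some $j\in A_i$ lies in none of these sets $J_l$. We claim that $\mathcal F$ captures $j$.

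Take $Y=\bigcup_{l\in S_i}F_l$. Then $Y\subseteq M_i$, so $|Y|\le2Dpd+p^2d\le3Dpd$. Consider an element of $X_j\cap M_i$ that lies in no $X_{j'}$ with $j'\in A_i\setminus\{j\}$. It belongs to $B_l$ for some $l\in S_i$. Because $J_l\subseteq A_i\setminus\{j\}$, it also belongs to $F_l$. As $X_j\subseteq C_i$ and $i$ is good, we obtain
$$|Y\cap X_j|\ge pd/2-p^2d-2Dp^2d\ge pd/4,$$
which proves the claim.

Fewer than $N/(2D^2)$ indices are captured, and each lies in at most $D$ rows of $\mathbf A$. So fewer than $N/(2D)$ good rows are not represented. Adding the rows that are not good proves (c). ■

Lemmas 2.5 and 2.7 yield the main theorem.

**Theorem 2.8.** *There is a constant $c$ such that the following holds for every integer $L\ge1$ and $\varepsilon=2^{-cL}$.*

1. *There is a randomized polynomial-time reduction from SAT to the Gap DBP with parameters $L$ and $\varepsilon$. It always maps satisfiable formulas to positive instances, and it maps unsatisfiable formulas to negative instances with probability at least $4/5$.*
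2. *Unless NP = RP, no polynomial-time algorithm finds, for every positive instance, a basis with at most $Lk$ vectors and loss at most $\varepsilon nd$. This includes randomized algorithms with success probability $2/3$.*

*Proof.* Take $\mathbf A$, $k$ and $D$ from Lemma 2.5, and draw $\mathbf X$ as in Lemma 2.7. The reduction outputs $\mathbf C=\mathbf A\otimes\mathbf X$ and $k$. Here $n=N$, $k<N\le d$, and $d=O(N)$ for fixed $L$. Since $D\le2^{O(L)}$ and $p^2/(2D)\ge2^{-37}D^{-15}$, we can choose $c$ so that $\varepsilon\le p^2/(2D)$ for all $L$.

If the formula is satisfiable, then $\mathbf A=\mathbf S\otimes\mathbf B_0$, where $\mathbf B_0$ has $k$ rows and each row of $\mathbf S$ has at most two 1s. Then $\mathbf C=\mathbf S\otimes(\mathbf B_0\otimes\mathbf X)$, so the instance is positive.

Let the formula be unsatisfiable, and suppose that (a) and (b) hold. By (c), a basis of $\mathbf C$ with at most $Lk\le N$ vectors and loss at most $\varepsilon nd$ would give a basis of the same size that fails to represent fewer than $N/D$ rows of $\mathbf A$. This contradicts Lemma 2.5. Hence the instance is negative, and part 1 follows.

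For part 2, run the supposed algorithm on $(\mathbf C,k)$ within its polynomial time bound. Reject unless it returns a basis $\mathbf B$ with at most $Lk$ vectors. Compute $\mathbf J$ from $\mathbf B$ and $\mathbf X$ as in (c); this does not require knowing $\mathbf S$. Accept if $\mathbf J$ fails to represent fewer than $N/D$ rows of $\mathbf A$.

By Lemma 2.5, an unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least $\frac45\cdot\frac23>\frac12$. Thus SAT is in RP. ■

**Corollary 2.9.** *Assume that NP ≠ RP. For every integer $L\ge1$, no polynomial-time algorithm always returns a basis with at most $Lk$ vectors and loss at most*
$$\rho\cdot\mathrm{opt}_k(\mathbf C)+2^{-cL}nd,$$
*where $\rho$ may be any finite function of the input. Moreover, maximizing the number of correctly reconstructed entries with $k$ basis vectors has no polynomial-time approximation scheme.*

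*Proof.* On a positive instance we have $\mathrm{opt}_k(\mathbf C)=0$, and all $nd$ entries can be reconstructed. Both claims now follow from part 2 of Theorem 2.8. ■

### 2.4 The role of randomness

One would like to replace the assumption NP ≠ RP by P ≠ NP. A direct derandomization of Theorem 2.8 would, however, settle an open problem in communication complexity.

The *Arthur–Merlin complexity* of $\mathbf C$ is the least integer $a\geq 0$ such that some random matrix of Boolean rank at most $2^a$ agrees with each fixed entry of $\mathbf C$ with probability at least $2/3$. To our knowledge, no explicit sequence of $n\times d$ matrices is known to have complexity $\omega(\log\log(nd))$; see [Kla11, GPW18].

**Proposition 2.10.** *Fix $L\ge1$ and $\varepsilon,b>0$. Suppose that there is a deterministic polynomial-time many-to-one reduction from SAT to the Gap DBP with parameters $L$ and $\varepsilon$, and that its output satisfies $k\ge|\varphi|^b$ on every formula $\varphi$. Then there is a polynomial-time constructible sequence of matrices, of unbounded size, with Arthur–Merlin complexity $\Omega(\log(nd))$.*

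*Proof.* Apply the reduction to trivially unsatisfiable formulas of growing length. The outputs are negative instances with $k\ge(nd)^{\Omega(1)}$.

Let such a matrix have complexity $a$. For a suitable odd $j=O(1+\log(1/\varepsilon))$, the entrywise majority of $j$ independent copies of the random matrix is wrong in each entry with probability at most $\varepsilon$. The majority is a disjunction of at most $2^j$ conjunctions of at most $j$ matrices. Its Boolean rank is therefore at most $2^{(a+1)j}$. Some outcome makes at most $\varepsilon nd$ errors, so $2^{(a+1)j}>k$. Hence $a=\Omega(\log(nd))$. ■

The proposition does not exclude other kinds of deterministic arguments, such as Turing reductions.

## 3 Related work

The literature on the DBP, now usually called Boolean matrix factorization, is surveyed by Miettinen and Neumann [MN20]. Section 3.1 discusses exact factorizations and Section 3.2 approximate ones. Section 3.3 describes the origins of our tools.

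### 3.1 Exact bases and bicliques

Finding a smallest exact basis is the same as covering the edges of a bipartite graph by the fewest bicliques. Stockmeyer [Sto75] and Orlin [Orl77] proved this problem NP-hard. Following Simon [Sim90] and Gruber and Holzer [GH07], Chalermsook et al. [CHHK14] showed that the Boolean rank is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$. Chandran, Issac and Karrenbauer [CIK16] showed that, under the Exponential Time Hypothesis, deciding whether the rank is at most $k$ requires a doubly exponential dependence on $k$.

These results guarantee only that some entry is wrong in the negative case. The theorem of [CHHK14] allows a much larger basis than ours does, and Theorem 2.8 does not subsume it.

### 3.2 Approximate bases

The closest earlier results are the inapproximability theorem of [Mie05], see also [MMG+08], and the additive lower bounds in Miettinen's dissertation [Mie09]. An additive bound can be obtained from any exact hardness result by replacing each entry with a large block of equal entries. In this way one gets a gap of $(nd)^{1-\gamma}$ for every $\gamma>0$, and with [CHHK14] one can also enlarge the basis by a small polynomial factor. Such padding does not increase the fraction of wrong entries, which stays polynomially small. Theorem 2.8 makes this fraction a constant.

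The DBP is NP-hard already for $k=1$ [DHJ+18, GV18]. For each fixed $k$, Ban et al. [BBB+19] and Fomin et al. [FGL+20] gave approximation schemes. Corollary 2.9 shows that, unless NP = RP, not even their additive consequence can be obtained in time polynomial in $k$.

Parnas, Ron and Shraibman [PRS19] showed that $\tilde O(k^4/\varepsilon^6)$ queries suffice to distinguish Boolean rank at most $k$ from distance more than $\varepsilon nd$ to all such matrices. Their tester computes the Boolean rank of a submatrix and is not time-efficient. By Theorem 2.8, for a small enough constant $\varepsilon$ no tester runs in polynomial time, unless NP = RP.

### 3.3 Origins of the techniques

The vector $z$ in Lemma 2.3 plays the role of the set cover gadget of Lund and Yannakakis [LY94]. Trevisan [Tre01] used sampling to obtain hard set cover instances with bounded set size. The proof of (2.4) is a familiar argument for intersecting families, in the spirit of Deza [Dez74]. Encoding a clique cover on the diagonal of a matrix, and repeating the diagonal to outweigh the other entries, comes from the work on biclique covers cited above.

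The product $\mathbf A\otimes\mathbf X$ is the encoding used in superimposed codes [KS64]. We have not seen the decoding statement of Lemma 2.7 before. It has to handle every approximate basis, including bases chosen after $\mathbf X$ is known.

The algorithm of the next section adapts the greedy tiling method of Geerts, Goethals and Mielikäinen [GGM04]. Its acceptance threshold follows the plan used by Bhaskara and Tai [BT19] for real-valued dictionary learning. The construction of its candidates resembles the skeleton argument of [PRS19].

## 4 An algorithm for sparse bases

We now show that the exponential dependence on $L$ in Theorem 2.8 is of the right order for matrices with a sparse exact basis. Fix integers $L,t\ge1$ and a rational $0<\eta<1$, and put
$$\beta=\frac{\eta}{2t},\qquad\zeta=\frac{\eta\beta}{2}.$$
A *candidate* is an intersection of at least one and at most $\lceil1/\zeta\rceil$ rows of $\mathbf C$. The algorithm keeps, for each row $i$, the set $W_i\subseteq C_i$ of its uncovered 1s. Row $i$ *accepts* a candidate $Z$ if
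$$|Z\setminus C_i|\le\zeta d\qquad\text{and}\qquad|Z\cap W_i|\ge\beta d .$$
The *gain* of $Z$ is the sum of $|Z\cap W_i|$ over the rows that accept it.

**Algorithm 1.** Greedy selection of intersections.

*Input:* a matrix $\mathbf C\in\{0,1\}^{n\times d}$ and an integer $k$.
*Output:* matrices $\mathbf B\in\{0,1\}^{Lk\times d}$ and $\mathbf S\in\{0,1\}^{n\times Lk}$.

1. Set $W_i\leftarrow C_i$ and $S_i\leftarrow\emptyset$ for all $i$.
2. For $l=1,\dots,Lk$:
   - let $B_l$ be a candidate with the largest gain;
   - for each row $i$ that accepts $B_l$, add $l$ to $S_i$ and set $W_i\leftarrow W_i\setminus B_l$.
3. Return $\mathbf B$ and $\mathbf S$.

**Lemma 4.1.** *Let $I$ be a nonempty set of rows, and let $Y\subseteq C_i$ for all $i\in I$. Then there is a candidate $Z\supseteq Y$ with $|Z\setminus C_i|\le\zeta d$ for all $i\in I$.*

*Proof.* Start with $Z=C_i$ for any $i\in I$. While some $i\in I$ has $|Z\setminus C_i|>\zeta d$, replace $Z$ by $Z\cap C_i$. Each step keeps $Y$ and removes more than $\zeta d$ elements. Hence there are fewer than $1/\zeta$ steps. ■

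**Theorem 4.2.** *Algorithm 1 runs in time $n^{O(t/\eta^2)}\mathrm{poly}(d,Lk)$. If $\mathbf C$ has a $t$-sparse exact basis of size $k$, then*
$$\|\mathbf C-\mathbf S\otimes\mathbf B\|_1\le\mathrm e^{-L}\|\mathbf C\|_1+\eta nd .$$

*Proof.* The running time follows from the number of candidates.

Let $Y_1,\dots,Y_k$ be the exact basis, and let $I_l$ be the set of rows that use $Y_l$. Then $\sum_l|I_l|\le tn$. For each nonempty $I_l$, take a candidate $Z_l\supseteq Y_l$ from Lemma 4.1.

Consider one iteration, and let $w=\sum_i|W_i|$. A row $i\in I_l$ either accepts $Z_l$ or satisfies $|Z_l\cap W_i|<\beta d$. In both cases it contributes at least $|Y_l\cap W_i|-\beta d$ to the gain of $Z_l$. The sets $Y_l$ used by row $i$ cover $W_i$. Hence the gains of the at most $k$ candidates $Z_l$ add up to at least
$$w-t\beta nd=w-\eta nd/2 .$$
Gains are nonnegative, so the iteration decreases $w$ by at least $(w-\eta nd/2)/k$. After $Lk$ iterations,
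$$w\le\eta nd/2+(1-1/k)^{Lk}\|\mathbf C\|_1\le\eta nd/2+\mathrm e^{-L}\|\mathbf C\|_1 .$$
This bounds the number of uncovered 1s.

Each time a row uses a new basis vector, its set $W_i$ loses at least $\beta d$ elements, and at most $\zeta d$ of its 0s become covered. A row thus uses at most $1/\beta$ vectors. The total number of covered 0s is at most $\zeta nd/\beta=\eta nd/2$. ■

**Corollary 4.3.** *Fix an integer $t\ge2$ and a rational $0<\varepsilon<1$. Let $L_t(\varepsilon)$ be the least positive integer $L$ for which some polynomial-time algorithm, given $k$ and a matrix with a $t$-sparse exact basis of size $k$, finds a basis with at most $Lk$ vectors and loss at most $\varepsilon nd$. If NP ≠ RP, then*
$$\Bigl\lfloor\frac{\log_2(1/\varepsilon)}{c}\Bigr\rfloor<L_t(\varepsilon)\le\bigl\lceil\ln(2/\varepsilon)\bigr\rceil,$$
*where $c$ is the constant of Theorem 2.8.*

*Proof.* The lower bound is part 2 of Theorem 2.8. The upper bound is Theorem 4.2 with $\eta=\varepsilon/2$. ■

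## 5 Conclusions and future work

We have shown that, unless NP = RP, a polynomial-time algorithm for the Discrete Basis Problem must sometimes get a constant fraction of all entries wrong, even though an exact basis exists. Enlarging the basis by a constant factor $L$ cannot bring this fraction below $2^{-cL}$. When each row uses a bounded number of vectors of the exact basis, this trade-off is tight up to the constant in the exponent. For the error relative to the number of 1s, the lower bound needs only P ≠ NP.

Three questions remain open. First, our constant $c$ is large, and we do not know the best achievable fraction of errors even for $L=1$. Second, Theorem 4.2 does not cover bases in which a row uses an unbounded number of vectors. For such inputs a gap independent of $L$ might hold, but our instances cannot show it. Third, we do not know whether part 2 of Theorem 2.8 holds for deterministic algorithms under P ≠ NP alone. Proposition 2.10 suggests that proving this would require a different kind of reduction or a new lower bound in communication complexity.
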